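\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathop{\mathrm{E}}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Sign}{\mathsf{Sign}}
\newcommand{\Verify}{\mathsf{Verify}}
\newcommand{\Watermark}{\mathsf{Watermark}}
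\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\Search}{\mathsf{Search}}
\newcommand{\Probe}{\mathsf{Probe}}
\newcommand{\Train}{\mathsf{Train}}
\newcommand{\Forge}{\mathsf{Forge}}
\newcommand{\Update}{\mathsf{Update}}
\newcommand{\acc}{\mathtt{accept}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}

\title{The Optimal Length of Publicly-Detectable Watermarks\\ and Signatures in Generic Bilinear Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unforgeable, publicly-detectable watermark only fits in a response that has enough entropy. We determine how much is needed when the scheme is built from hash functions and a bilinear group. In the generic bilinear group model with a random oracle, every stateless watermark that is detectable in responses with $s$ bits of entropy can be forged with $2^{s/2}\cdot\poly(\lambda)$ queries, provided the group has more than $2^s\cdot\poly(\lambda)$ elements. The same attack applies to every stateless signature scheme with $s$-bit signatures. Thus $\lambda$ bits of security require $2\lambda-O(\log\lambda)$ bits, and BLS signatures are optimal in this model up to lower-order terms. We assume nothing about the algebraic form of the scheme, which may hash group elements and process their encodings arbitrarily.
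\end{abstract}

\section{Introduction}

Text from a language model (LM) is often hard to tell from human writing. Watermarking addresses this by planting a signal while the text is sampled \citep{kirchenbauer,cgz}. In the first schemes, reading the signal required the provider's secret key. \citet{fairoze} removed this requirement by embedding a digital signature in the text. Anyone can then detect the watermark, and only the provider can create it.

The price is length. Their scheme embeds a BLS signature \citep{bls}, which takes about a thousand tokens in their most compact configuration. They name this as the first of two barriers to general use. Part of the cost comes from the embedding, but part comes from the signature. For $\lambda$ bits of security a BLS signature has $2\lambda$ bits, while exhaustive search only shows that $\lambda$ bits are necessary. One could hope to close this gap in several ways:
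\begin{enumerate}
\item \textbf{A shorter signature:} Obfuscation gives signatures of about $\lambda$ bits \citep{sw}. A better combination of pairings and hashing might do the same.
\item \textbf{No signature:} A detector is free to use the text in any way. It need not extract anything that resembles a group element or an exponent.
\item \textbf{More resources:} Entropy is scarce, but a provider can afford a very large public key and a much slower detector.
\end{enumerate}
This leads to the following question.
\begin{quote}
\centering
How little entropy suffices for an unforgeable, publicly-detectable watermark\\ built from hash functions and pairings?
\end{quote}
We show that the answer in the generic model is $(2+o(1))\lambda$ bits, so none of the three approaches helps asymptotically. We know of no earlier bound beyond the trivial one in this model, for watermarks or for ordinary signatures. The lower bound comes from a single attack (Theorem~\ref{thm:main}) with the following properties.
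\begin{enumerate}
\item \textbf{Square-root cost:} Against a scheme with at most $2^s$ outputs per message, it makes $2^{s/2}\cdot\poly(\lambda)$ queries. Enlarging the group does not slow it down.
\item \textbf{No structural assumption:} The scheme may interleave group operations, pairings, hashing into the group and hashing of group elements in any adaptive manner.
\item \textbf{Universal forgery:} It sees polynomially many outputs for random messages and then forges on a random message that it did not choose.
\item \textbf{Every model:} For watermarks it applies to every LM, even if the detector is given the prompt and the model weights.
\item \textbf{Tightness:} BLS signatures match the bound. They also give a matching watermark, for every LM, when the detector has that extra information (Proposition~\ref{prop:upper}).
\end{enumerate}

\section{Security Model}

We now fix the oracles, the schemes and the meaning of a forgery.

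\subsection{Preliminaries}

Logarithms are in base 2, and $\lambda$ is the security parameter. We use the birthday bound in the following form: $n$ independent samples from any distribution on at most $k$ values are distinct with probability at most $e^{-n(n-1)/2k}$. (The uniform distribution is the worst case, by Maclaurin's inequality.)

\begin{definition}[Generic Bilinear Group with Hashing \citep{shoup,bb}]
Let $p$ be a prime and $2^w\ge p$. For $i\in\{1,2,\mathsf T\}$, let $\xi_i:\F_p\to\bits^w$ be independent, uniformly random injections. We also allow $\xi_1=\xi_2$, in which case groups 1 and 2 are identified. A string in the image of $\xi_i$ is a \emph{valid encoding} in group $i$. One \emph{query} performs one of these operations:
\begin{itemize}
\item return the generator $\xi_i(1)$;
\item given $\xi_i(x),\xi_i(x')$ and $c,c'\in\F_p$, return $\xi_i(cx+c'x')$;
\item given $\xi_1(x),\xi_2(x')$, return $\xi_{\mathsf T}(xx')$;
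\item hash a string $z$ into group $i$, returning $\xi_i(y_{i,z})$, where the $y_{i,z}\in\F_p$ are independent and uniform;
\item return $\mathsf{Hash}(z)$, where $\mathsf{Hash}:\bits^*\to\bits^w$ is a random function.
\end{itemize}
A query with an invalid operand returns $\bot$.
\end{definition}

Encodings are ordinary strings. An algorithm may hash them, truncate them, encrypt them or hide them in text.

\begin{definition}[Empirical Entropy \citep{cgz}]
If an LM answers the prompt $m$ with the text $\boldsymbol t$ with probability $\mu_m(\boldsymbol t)$, the empirical entropy of this response is $-\log\mu_m(\boldsymbol t)$.
\end{definition}

\subsection{Assumptions}

The attack needs no computational assumption. For its asymptotic consequences we take the parameters as follows.

\begin{assumption}\label{asmp}
$p\ge 2^{2\lambda}$ and $w\ge\log p+\omega(\log\lambda)$.
\end{assumption}

The first condition makes generic discrete logarithms cost about $2^\lambda$ queries or more. The second is the usual convention that efficient algorithms cannot guess valid encodings. Sampling an element without knowing its logarithm is modeled by hashing into the group. Both conditions are compatible with $w=(2+o(1))\lambda$.

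\subsection{Entity Interaction}

\paragraph{Provider} The provider holds a secret key and signs messages, or answers prompts, on request. It keeps no state between requests.

\paragraph{Forger} The forger holds the public key. It can ask for a \emph{signed sample}, meaning a random message together with the provider's output on it. As usual in the generic model, we count queries and treat all other computation as free. The model therefore captures schemes whose security comes from the group and the hash function alone.

\subsection{Definitions}

One definition covers both signatures and watermarks.

\begin{definition}[Scheme of Length $s$]\label{def:scheme}
A scheme of length $s$ consists of a message distribution $\M$, a fixed set $\Sigma_m$ with $1\le|\Sigma_m|\le2^s$ for each message $m$, and three algorithms:
\begin{itemize}
\item $\Setup\to(\sk,\pk)$ is randomized.
\item $\Sign_\sk(m)\to\sigma\in\Sigma_m\cup\{\bot\}$ is randomized and stateless.
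\item $\Verify_\pk(m,\sigma)$ is deterministic and accepts or rejects. It rejects $\bot$ without any query.
\end{itemize}
The scheme has \emph{complexity} $q\ge1$ if each algorithm makes at most $q$ queries, whatever answers it receives. Its \emph{completeness} $\alpha$ is the probability that $\Verify$ accepts a signed sample.
\end{definition}

A signature scheme with $s$-bit signatures has $\Sigma_m=\bits^s$. A watermark $(\Setup,\Watermark,\Detect)$ gives a scheme of length $s$ as follows. Messages are prompts, and $\Sigma_m$ is the set of responses to $m$ with empirical entropy at most $s$. There are at most $2^s$ of these; if there are none, we use one dummy response that is always rejected. The signer runs $\Watermark$ and outputs $\bot$ if the response is outside $\Sigma_m$. The verifier runs $\Detect$.

\begin{definition}[$\lambda$ Bits of Security]
A signature scheme or watermark has $\lambda$ bits of security if every forger making at most $2^\lambda$ queries, including requests to the provider, has probability less than $1/2$ of producing an accepted output for a message that the provider never received.
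\end{definition}

\section{Attack}

\subsection{Technical Overview}

Fix a message and let $\Phi$ be the number of signatures that the verifier accepts. If $\Phi\ge2^{s/2}$, then $O(2^{s/2})$ random guesses suffice. Our main observation is that a small $\Phi$ also helps the forger.

Suppose first that verification never repeats a query made during key generation. The forger imagines runs of the verifier in which all answers that it does not know are made up. It samples accepting runs in proportion to the probability that their answers are correct. The total weight of these runs is the expected value of $\Phi$.

Now consider the first query of the honest signer that the verifier will later repeat and the forger does not yet know. At that moment, none of the unknown answers on the honest verification run has been seen by anyone. So the imagined runs containing this query have total weight at least the probability that the signer goes on to use it. Hence $\Phi\cdot\poly(\lambda)$ samples reveal it. The forger asks all sampled queries for real and repeats. After polynomially many rounds it knows the whole honest run, and it samples the honest signature itself.

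\paragraph{Dealing with secret queries}
Verification usually does repeat secret queries, for instance when a signature reveals a hash preimage. There are only polynomially many secret queries. After $2^{s/2}$ random guesses, only about $2^{s/2}$ signatures lead the verifier to one that is still undiscovered. We therefore cut the honest run at its first such query and treat \emph{reaching that query} as acceptance. The number of solutions is again small, and the same search applies. The forger obtains a short list of candidates for this query from signatures on other messages.

\paragraph{Dealing with the group}
Different expressions in the public key can denote the same group element. A Schnorr signer exploits this by hashing $g^r$ first and deciding later how the verifier will express it. Whenever the forger meets two expressions for one element, it learns a polynomial relation of degree at most two among the secret exponents. These relations lie in a space of polynomial dimension. The forger rehearses its attack on signed samples, and after enough rehearsals a new relation is unlikely to arise.

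\subsection{Oracles with Aliases}

We first present the attack in a model that keeps only this last feature of the group. Below, a \emph{point} plays the role of a group element, and a \emph{name} plays the role of an expression for it.

\begin{definition}[Aliased Scheme]\label{def:aliased}
Let $\Omega$ and $U$ be countable sets of points and names, let $A$ be a finite set, and let $H:\Omega\to A$ be uniformly random. An aliased scheme with parameters $S,q,k_0,N\ge1$ is as in Definition~\ref{def:scheme}, with $|\Sigma_m|\le S$ and the following changes.
\begin{itemize}
\item $\Setup$ also outputs a secret map $\pi:U\to\Omega$ and a public \emph{table} $D_0$. A table $D$ is a finite set of pairs $(a,H(\pi(a)))$, and $\pi(D)$ is the set of points of its names. $\Setup$ queries $H$ on the points of $\pi(D_0)$ and on at most $k_0$ other points.
\item $\Sign$ queries $H$ on at most $q$ points.
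\item $\Verify$ and the forger query names. The answer to the name $a$ is $H(\pi(a))$. $\Verify$ asks at most $q$ names.
\item The forger holds an equivalence relation $\Lambda$ on $U$, initially equality, such that equivalent names have the same point. A set of names is \emph{clean} if any two of them with the same point are $\Lambda$-equivalent.
\item The forger may call $\Update(D)$. If the names of $D$ are not clean, this replaces $\Lambda$ by a coarser relation that makes them clean and under which equivalent names still have the same point. The new relation depends only on $\pi$ and the tables passed so far. At most $N$ calls change $\Lambda$.
\end{itemize}
\end{definition}

A \emph{class} always means an equivalence class of the current $\Lambda$. For $\eps\in(0,1)$ we use the parameters
\begin{align*}
E&=\lceil N/\eps\rceil, & b&=\lceil 48(k_0+2qE)/\eps^2\rceil, & k&=k_0+qE(b+1),\\
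R&=k+q+1, & Q&=\lceil 4qb^2/\eps\rceil, & T&=\lceil qR\sqrt{6S/\eps}\,\rceil.
\end{align*}
Only $T$ depends on $S$.

\subsection{Search Algorithm}

Given a table $D$, a \emph{simulation} of $\Verify_\pk(m,\sigma)$ answers names without using the oracle. If a name is $\Lambda$-equivalent to a name in $D$ or to an earlier name of the run, it receives the same answer. Otherwise it receives a uniform element of $A$, which we call a \emph{guessed} answer.

A \emph{goal} is either $\acc$ or a class $g$. An \emph{$\acc$-path} consists of some $\sigma\in\Sigma_m$ and the names and answers of an accepting simulation on $\sigma$. For a class $g$, a \emph{$g$-path} consists of some $\sigma\in\Sigma_m$ and the names and answers of a simulation that reaches a name in $g$, cut off just before the first such name. The \emph{weight} of a path with $j$ guessed answers is $|A|^{-j}$. The forger can compute all paths and weights without queries.

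\begin{algorithm}[ht]
\caption{$\Search(D,m,g)$, which works on its own copy of $D$}
\begin{algorithmic}[1]
\For{$j=1$ to $R$}
\State Draw $T$ independent $g$-paths for $(D,m)$ with probabilities proportional to weight, if any exist.
\State Query every name on these paths and add the true answers to $D$.
\EndFor
\State \textbf{output:} the signatures of all paths drawn
\end{algorithmic}
\end{algorithm}

We also use $\Probe(D,m)$. It draws $T$ independent uniform elements of $\Sigma_m$, called \emph{probes}, runs $\Verify$ on each with the true oracle, and returns $D$ extended by these queries. Neither procedure changes $\Lambda$.

\subsection{Forging Algorithm}

\begin{algorithm}[ht]
\caption{$\Train(D)$}
\begin{algorithmic}[1]
\State Obtain a signed sample $(m,\sigma)$ and run $\Verify$ on it.
\State $D'\gets\Probe(D,m)$.
\State Run $\Search(D',m,g)$ for $g=\acc$ and for the class $g$ of each name asked in Line 1.
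\State Obtain $b$ more signed samples and run $\Verify$ on them.
\State Add all names and answers queried in Lines 1--4 to $D$, and call $\Update(D)$.
\State \textbf{output:} $D$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Forge(m^*)$}
\begin{algorithmic}[1]
\State $D\gets D_0$. Draw $J$ uniformly from $\{0,\dots,E-1\}$ and repeat $D\gets\Train(D)$ $J$ times.
\State Obtain $Q$ signed samples and run $\Verify$ on them, leaving $D$ unchanged. Let $\mathcal C$ be the set of classes of the names asked.
\State $D'\gets\Probe(D,m^*)$.
\State Let $L$ be the union of $\Search(D',m^*,g)$ over $g\in\mathcal C\cup\{\acc\}$.
\State \textbf{output:} $L$ and the probes of Line 3
\end{algorithmic}
\end{algorithm}

The samples in Line 2 of $\Forge$ only select which searches are run. The analysis relies on the searches themselves being independent of those samples, given the keys and the oracle.

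\subsection{Formal Guarantees of the Attack}

\begin{theorem}\label{thm:alias}
For any aliased scheme, $\Forge$ uses $\poly(q,k_0,N,1/\eps)$ signed samples. Its number of queries and the number of signatures it outputs are at most $\sqrt S\cdot\poly(q,k_0,N,1/\eps)$. If $(m^*,\sigma^*)$ is a fresh signed sample and $\Forge$ is run on $m^*$, then
\[
\Pr[\,\sigma^*\text{ is accepted, no probe for $m^*$ is accepted, and }\sigma^*\notin L\,]\le6\eps .
\]
\end{theorem}

The resource bounds follow from the parameters. The probability bound will follow from Lemmas~\ref{lem:goal}, \ref{lem:probe} and~\ref{lem:search}. We first set up their notation.

From now on, $D$ and $\Lambda$ are the table and relation after the $J$ training steps. Let $K_0$ be the set of points outside $\pi(D)$ that $\Setup$ or $\Sign$ has queried by then. Then $|K_0|\le k$. Let $K=K_0\setminus\pi(D')$. The \emph{honest run} is the run of $\Verify_\pk(m^*,\sigma^*)$.

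Give every possible goal its own independent coins for the search on $m^*$. Then $\Search(D',m^*,g)$ is defined for all $g$, whether or not $\Forge$ runs it. The \emph{virtual step} is a $(J+1)$-st call to $\Train$ that uses $(m^*,\sigma^*)$ as its first sample, the probes and search coins of $\Forge$, and $b$ fresh samples. It is distributed as a true $(J+1)$-st step. At most $N$ of $E$ consecutive steps change $\Lambda$, so
\begin{equation}\label{eq:clean}
\Pr[\text{the virtual step changes }\Lambda]\le N/E\le\eps .
\end{equation}

\begin{lemma}[The goal is a candidate]\label{lem:goal}
With probability at least $1-4\eps$, every name of the honest run whose point is in $K_0$ has its class in $\mathcal C$.
\end{lemma}

\begin{proof}
Condition on all of $H$ and on everything up to the end of training. The verification runs of all later signed samples are then independent and identically distributed. Let $f(c)$ be the probability that such a run asks a name in the class $c$, so $\sum_cf(c)\le q$. Among the classes whose point is in $K_0$, call $c$ \emph{rare} if $f(c)<1/(4b^2)$ and \emph{common} otherwise.

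There are at most $4qb^2$ common classes. Each appears in the honest run but not in $\mathcal C$ with probability $f(c)(1-f(c))^Q\le1/Q$. Common classes therefore contribute at most $\eps$.

Let $\beta$ be the conditional probability that a run asks a name in a rare class.

\begin{claim}\label{clm:birthday}
If $\beta\ge\eps$, the virtual step changes $\Lambda$ with conditional probability at least $1/2$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:birthday}]
Label each of the $b$ runs in Line 4 of the virtual step by its first rare class, if it has one. Two runs share a label with probability at most $\binom b2/(4b^2)\le1/8$. By Chebyshev's inequality, the number $n$ of labeled runs is below $\eps b/2$ with probability at most $4/(\eps b)\le1/8$.

If $n\ge\eps b/2$, then $n(n-1)\ge\eps^2b^2/8\ge6k$, because $k\le(k_0+2qE)b$. Given which runs are labeled, the points of their labels are independent samples from a distribution on $K_0$. They are distinct with probability at most $e^{-3}<1/8$. So with probability at least $5/8$, two labels are different classes with the same point, and $\Update$ changes $\Lambda$.
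\end{proof}

By the claim and \eqref{eq:clean}, $\Pr[\beta\ge\eps]\le2\eps$. Rare classes therefore contribute at most $\Ex[\beta]\le3\eps$.
\end{proof}

Call $\sigma\in\Sigma_{m^*}$ \emph{live} if the true run of $\Verify_\pk(m^*,\sigma)$ accepts or asks a name whose point is in $K$. Let $\Phi$ be the number of live signatures, and let $\mathcal N$ be the event that no probe for $m^*$ is accepted.

\begin{lemma}[Few signatures are live]\label{lem:probe}
$\Ex[\Phi\cdot\mathbf 1_{\mathcal N}]\le(k+1)S/T$.
\end{lemma}

\begin{proof}
Condition on $H$, on $m^*$ and on everything up to the end of training. Draw one extra probe. Call one of the $T+1$ probes \emph{unique} if it is the only one accepted, or the only one whose run reaches some point of $K_0$. At most $k+1$ probes are unique. By symmetry, the extra probe is unique with probability at most $(k+1)/(T+1)$. It is unique whenever $\mathcal N$ holds and it is live. Given the first $T$ probes, it is live with probability at least $\Phi/S$.
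\end{proof}

We next define the honest goal $g^*$ and the honest path $\tau^*$, both on the event that $\sigma^*$ is accepted. If the honest run asks a name whose point is in $K$, let $g^*$ be the class of the first such name, and let $\tau^*$ be the part of the run before it. Otherwise let $g^*=\acc$ and let $\tau^*$ be the whole run. In both cases $\tau^*$ has no point in $K$. It is a $g^*$-path for every table, since equivalent names have equal true answers.

Let $\mathcal H$ be the history of $\Setup$, the training steps, $m^*$ and its probes, including all secret coins and queries. It excludes Line 2 of $\Forge$. Given $\mathcal H$, the values of $H$ outside $\pi(D')\cup K$ are independent and uniform.

\begin{lemma}[The search succeeds]\label{lem:search}
Let $\mathcal B$ be the event that $\sigma^*$ is accepted, the virtual step does not change $\Lambda$, and $\Search(D',m^*,g^*)$ does not output $\sigma^*$. Then
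\[
\Pr[\mathcal B\mid\mathcal H]\le\frac{6q^2R}{T}\cdot\Ex[\Phi\mid\mathcal H].
\]
\end{lemma}

\begin{proof}
Condition on $\mathcal H$. Fix a goal $g$ that is $\acc$ or a class whose point is in $K$. Let $\Phi_g$ be the number of $\sigma\in\Sigma_{m^*}$ whose true run accepts (if $g=\acc$) or asks a name in $g$ (otherwise). Only live signatures are counted, each for at most $q+1$ goals, so
\begin{equation}\label{eq:sum}
\textstyle\sum_g\Phi_g\le(q+1)\Phi .
\end{equation}

Consider the search with this fixed goal. Let $D_j$ be its table before round $j$, and let $\mathcal H_j$ be $\mathcal H$ together with its first $j-1$ rounds. Given $\mathcal H_j$, the oracle is uniform outside $\pi(D_j)\cup K$. Call a $g$-path for $D_j$ \emph{faithful} if its names together with those of $D_j$ are clean and none of its points is in $K\setminus\pi(D_j)$. Let $Z_j$ be the total weight of the faithful paths.

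The guessed answers of a faithful path belong to distinct points outside $\pi(D_j)\cup K$. Its weight is therefore exactly the probability, given $\mathcal H_j$, that the true run on its signature follows it. For different $g$-paths with the same signature these events are disjoint. Hence
\begin{equation}\label{eq:weight}
Z_j\le\Ex[\Phi_g\mid\mathcal H_j].
\end{equation}

Call round $j$ \emph{idle} if $\pi(D_{j+1})\setminus\pi(D_j)$ contains no point of $K$ and no point of $\tau^*$. There are at most $k+q<R$ such points, so some round is idle. Let $\mathcal B_{g,j}$ be the event that $\mathcal B$ holds, $g^*=g$, and round $j$ is idle.

\begin{claim}\label{clm:idle}
$\Pr[\mathcal B_{g,j}\mid\mathcal H_j]\le(2q+1)Z_j/T$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:idle}]
On $\mathcal B_{g,j}$, the virtual step contains both the honest run and this search, so all their names together are clean. Thus $\tau^*$ is faithful. All $T$ paths drawn in round $j$ are faithful too, because the round is idle. We may assume $Z_j>0$.

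Fix any set of faithful paths, of total weight $z$. The probability that all $T$ draws are faithful and outside this set is at most $(1-z/Z_j)^T$, and
\begin{equation}\label{eq:miss}
z\,(1-z/Z_j)^T\le Z_j/T .
\end{equation}
The draws use fresh coins, so given $\mathcal H_j$ they are independent of the oracle and of the signer.

View $\Sign_\sk(m^*)$ followed by the honest run as one sequence of at most $2q$ point queries. We split $\mathcal B_{g,j}$ into $2q+1$ cases and bound each by $Z_j/T$.

\emph{Case $0$: every point of $\tau^*$ is in $\pi(D_j)$.} Condition also on the whole sequence, which fixes $\tau^*$. Being faithful, $\tau^*$ has no guessed answer, so its weight is 1. It is not drawn, since the search does not output $\sigma^*$. Apply \eqref{eq:miss} with $z=1$.

\emph{Case $i\in\{1,\dots,2q\}$: the $i$-th query is the first to a point of $\tau^*$ outside $\pi(D_j)$.} Condition also on the signer's coins and the first $i-1$ answers. This fixes the first $i$ query points $x_1,\dots,x_i$. Let $\mathcal P$ be the set of faithful paths that have a guessed answer at the point $x_i$ and none at $x_1,\dots,x_{i-1}$. Let $z$ be its total weight.

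In this case $\tau^*\in\mathcal P$, so $H$ agrees with some path in $\mathcal P$. The guessed points of these paths are still unrevealed under our conditioning, so this has probability at most $z$. Moreover, no path in $\mathcal P$ is drawn, since drawing one would add $x_i$ to the table in an idle round. These two events are independent, and \eqref{eq:miss} bounds the product of their probabilities.
\end{proof}

Sum the claim over $j$ and $g$, and apply \eqref{eq:weight} and \eqref{eq:sum}. This gives $\Pr[\mathcal B\mid\mathcal H]\le R(2q+1)(q+1)\Ex[\Phi\mid\mathcal H]/T$. Finally, $(2q+1)(q+1)\le6q^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alias}]
The event $\mathcal N$ is determined by $\mathcal H$. By Lemmas~\ref{lem:probe} and~\ref{lem:search},
\[
\Pr[\mathcal B\cap\mathcal N]\le6q^2R(k+1)S/T^2\le\eps .
\]
If the event of the theorem occurs, then the virtual step changes $\Lambda$, or $g^*\notin\mathcal C\cup\{\acc\}$, or $\mathcal B\cap\mathcal N$ occurs. By \eqref{eq:clean} and Lemma~\ref{lem:goal}, the total probability is at most $\eps+4\eps+\eps$.
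\end{proof}

\subsection{From Aliases to Generic Groups}

\begin{theorem}\label{thm:main}
There is a polynomial $P=P(q,1/\eps)$ such that the following holds. Consider a scheme of length $s$, complexity $q$ and completeness $\alpha$ in the generic bilinear group model with hashing. Suppose that $p\ge2^sP$ and $2^w\ge pP$. Then some forger obtains at most $P$ signed samples, makes at most $2^{s/2}P$ queries, and on input $m^*\gets\M$ outputs an accepted $\sigma\in\Sigma_{m^*}$ with probability at least $\alpha-\eps$.
\end{theorem}

\begin{proof}
We obtain success probability $\alpha-8\eps$, and the theorem follows by rescaling $\eps$. Put $S=2^s$. The idea is that a signature this short cannot transmit a new encoding. Apart from its own results, the verifier can only use the few encodings created by $\Setup$.

\paragraph{Restricted runs}
Encodings are tagged with their group. Let $\Gamma$ be a set of encodings. To run an algorithm \emph{restricted to $\Gamma$}, keep a list consisting of $\Gamma$ and the encodings that the run has received. An operand that is not on the list is \emph{stray}, and its query is answered $\bot$ without calling the oracle.

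Each listed encoding carries a polynomial over $\F_p$. It is a variable $Z_v$ for $v\in\Gamma$, a variable $Y_{i,z}$ for a hash of $z$ into group $i$, and $1$ for a generator. For any other result it is the corresponding linear combination or product. If an encoding recurs, it keeps its first polynomial. The \emph{name} of a query with a result in group $i$ is $(i,f)$, where $f$ is the polynomial computed for it. Its degree is at most two. The name of a query to $\mathsf{Hash}$ is its input string.

Let $V_\Gamma$ be $\Verify$ restricted to $\Gamma$. Anyone holding $\Gamma$ can query the names of a run of $V_\Gamma$, true or simulated, by repeating the operations that built them. Let $\G$ be the set of at most $q$ encodings received by $\Setup$.

\paragraph{The forger}
\begin{enumerate}
\item Start with $\Gamma=\emptyset$ and run a uniformly random number of rounds in $\{0,\dots,\lceil q/\eps\rceil-1\}$. In each round, obtain a signed sample $(m,\sigma)$ and run $V_\Gamma$ on $T$ probes for $m$. Then run the unrestricted $\Verify$ on $\sigma$ and on the first accepted probe, if any. Add to $\Gamma$ every valid operand that one of these two runs used without having received it. (Validity takes one query to test.)
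\item Let $D_0$ be the table of all queries made by $V_\Gamma$ on probes in Phase 1. Run $\Forge(m^*)$ with the verifier $V_\Gamma$ and the procedure $\Update$ described below.
\item Test all outputs of $\Forge$ with $\Verify$ and return an accepted one.
\end{enumerate}
The parameters are $k_0=q+3q\lceil q/\eps\rceil$ and $N=\binom{2q+2}{2}$.

For the analysis, end the game after Phase 2 by computing $\sigma^*\gets\Sign_\sk(m^*)$ and running $\Verify$ on $\sigma^*$ and on the first probe for $m^*$ that $V_\Gamma$ accepted, if any. We call these runs, and those of $\Verify$ in Phase 1, \emph{full runs}. The forger \emph{loses} if $\sigma^*$ is accepted, $\sigma^*\notin L$, and there is no accepting full run on a probe for $m^*$. Its success probability is at least $\alpha-\Pr[\text{lose}]$.

\paragraph{The ideal game}
Restrict $\Setup$ to $\emptyset$, and restrict $\Sign$ and the full runs to $\G$. In Phase 1, read ``valid'' as ``in $\G$''. Let $\Setup$ sample the exponents $y_{i,z}$ of the strings that it hashes into groups, so that every $v\in\G$ has an exponent in $\F_p$. Call those variables $Y_{i,z}$, and the variables $Z_v$ for $v\in\G$, \emph{special}. There are at most $2q$ of them.

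Let $\pi$ substitute its exponent for each special variable and leave the other variables formal. It leaves strings unchanged. Answer every query with name $a$ by $H(\pi(a))$, where $H$ is a random function into $\bits^w$. A \emph{collision} occurs if two distinct queried points of one group receive the same answer.

\paragraph{Updating}
The forger keeps an ideal $I\subseteq\ker\pi$, initially zero. Two names $(i,f)$ and $(i,f')$ are $\Lambda$-equivalent if $f-f'\in I$. A string is equivalent only to itself. While the table contains inequivalent names $(i,f),(i,f')$ with the same point, $\Update$ does the following.

Start with the list $\{f-f'\}$. Suppose some $h$ on the list contains a variable such that all coefficients of $h$, as a polynomial in that variable, lie in $\ker\pi$. Replace $h$ by these coefficients, and repeat as long as possible. Then add the list to the generators of $I$.

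The new ideal lies in $\ker\pi$ and contains $f-f'$. If $h\in\ker\pi$ contains a variable that is not special, its coefficients in that variable lie in $\ker\pi$. So the final list contains only polynomials of degree at most two in the special variables. At least one of them is outside the span of the earlier generators. Hence $I$ grows at most $N$ times.

With the real oracles, the forger recognizes equal points by equal encodings. It tests $h\in\ker\pi$ by evaluating $h$ in group $\mathsf T$ and comparing with the encoding of $0$. This is possible because every monomial involved is a constant, a variable, or a product of variables from groups 1 and 2. Each enlargement of $I$ costs $\poly(q)$ queries. In the ideal game these tests are decided from $\pi$, and the answers to their queries are discarded.

\begin{claim}\label{clm:ideal}
In the ideal game, the probability that the forger loses and no collision occurs is at most $7\eps$.
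\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:ideal}]
Regard $\Setup$ together with Phase 1 as the setup of an aliased scheme with public key $(\pk,\Gamma)$, table $D_0$ and verifier $V_\Gamma$. Each round of Phase 1 has one signing run and at most two full runs, so the bound $k_0$ holds. Thus Theorem~\ref{thm:alias} applies.

Since $\Gamma\subseteq\G$, at most $q$ rounds can enlarge $\Gamma$. The sample $(m^*,\sigma^*)$, its probes and the final full runs are distributed as one more round of Phase 1. That round would enlarge $\Gamma$ with probability at most $\eps$. If it would not, and there is no collision, then each final full run coincides with the run of $V_\Gamma$ on the same input. Losing then implies the event of Theorem~\ref{thm:alias}, which has probability at most $6\eps$.
\end{proof}

\begin{claim}\label{clm:couple}
For a large enough polynomial $P$, the real and ideal games can be coupled so that, with probability at least $1-\eps$, they are identical and no collision occurs.
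\end{claim}

\begin{proof}[Proof of Claim~\ref{clm:couple}]
Let $M=\poly(q,1/\eps)$ bound the number of runs of $\Setup$ and $\Sign$ and of full runs. Let $t=\sqrt S\cdot\poly(q,1/\eps)$ bound the number of queries and probes in the game, with $t\ge M$ and $t^2\ge S$.

Consider the hybrid game that has the restrictions of the ideal game but uses the real oracles. It agrees with the ideal game unless a collision occurs or two distinct queried points of one group become equal when the remaining $y_{i,z}$ are substituted. The ideal game is independent of these values. By the Schwartz--Zippel lemma, the two events have total probability $O(t^2/p)$.

The hybrid agrees with the real game unless a stray operand of $\Setup$, of $\Sign$ or of a full run is valid. There are at most $2qM$ such operands. Call an encoding \emph{issued} if it is the answer to some query of the game. Given the transcript of the hybrid, a string that is never issued is valid with probability at most $p/(2^w-t)$. It remains to bound, in the ideal game and without collisions, the probability that one of these operands is issued.

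A stray operand of $\Setup$ can only be issued later, as a fresh uniform answer. This has probability at most $2qt/2^w$ in total.

For the other runs we use the following observation. Fix the transcript of $\Setup$ and all coins. Take a fixed family of $r$ runs restricted to $\G$, each with at most $2q$ queries, and an adaptive process that queries at most $t'$ points. Then
\begin{equation}\label{eq:stray}
\Pr[\text{a stray operand in the family is issued to the process}]\le4qrt'/2^w .
\end{equation}
To see this, let $x$ be the $i$-th distinct point queried by the process and not by $\Setup$. Condition on $x$ and on $H$ away from $x$, so that $H(x)$ is still uniform. This fixes the stray operands that each run uses before it queries $x$. After that, $H(x)$ is on its list. A union bound gives \eqref{eq:stray}.

Apply \eqref{eq:stray} first with the whole game as the process. The family contains $V_\G$ on every probe. For every signed sample, it also contains the single restricted run consisting of $\Sign$ followed by $\Verify$. Here $r\le2t$. This covers the signing runs and the full runs on probes.

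Finally, for each signed sample $(m,\sigma)$, apply \eqref{eq:stray} with its signing run as the process and the family $\{V_\G(m,\sigma'):\sigma'\in\Sigma_m\}$. The bound is $4q^2S/2^w$. Outside this event, $V_\G(m,\sigma)$ coincides with the second half of the combined run above, so its stray operands are already covered.

The total is $O(t^2/p+q^2Mt^2/2^w+qMp/2^w)$. This is at most $\eps$ when $p\ge SP$ and $2^w\ge pP$.
\end{proof}

By the two claims, the real forger loses with probability at most $8\eps$. Phase 3 adds $q$ queries for each output of $\Forge$, so the resource bounds hold for a large enough $P$.
\end{proof}

\section{Consequences}

In this section Assumption~\ref{asmp} holds and all schemes have complexity $\poly(\lambda)$.

\subsection{Signatures and Watermarks Need $2\lambda$ Bits}

\begin{corollary}\label{cor:main}
Suppose every message has negligible probability under $\M$. A scheme of length $s$ with completeness at least $2/3$ and $\lambda$ bits of security has $s\ge2\lambda-O(\log\lambda)$. In particular:
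\begin{enumerate}
\item A stateless signature scheme with a superpolynomial message space and $\lambda$ bits of security has signatures of $2\lambda-O(\log\lambda)$ bits or more.
\item Take any LM and any stateless watermark with $\lambda$ bits of security. Suppose that, with probability at least $2/3$, the watermarked response to a prompt from $\M$ is detected and has empirical entropy at most $s$. Then $s\ge2\lambda-O(\log\lambda)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\eps=1/10$ and suppose that $s\le2\lambda-2\log(2P)$. For large $\lambda$, both conditions of Theorem~\ref{thm:main} hold, and its forger makes at most $2^\lambda$ queries and requests. Its target differs from all signed messages except with negligible probability. So it succeeds with probability at least $2/3-1/10-\negl(\lambda)>1/2$.
\end{proof}

\citet{fairoze} call a watermark \emph{$\delta$-sound} if it is hard to find a detected text that shares no window of $\delta$ tokens with any response received. The attack also violates this notion. Consider the \emph{fill-in model} with responses of $n=\poly(\lambda)$ bits. It has $s$ fixed blank positions, no two of them adjacent. The prompt specifies the other positions, and the model fills the blanks with fair coins.

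\begin{corollary}\label{cor:window}
Let $\delta=\omega(\log\lambda)$. Take a stateless watermark that is complete and distortion-free on the fill-in model, with negligible errors. There is a constant $C$, depending on its complexity, such that if $s\le2\lambda-C\log\lambda$, a forger breaks $\delta$-soundness with probability at least $0.8$ using $2^{s/2}\cdot\poly(\lambda)$ queries.
\end{corollary}

\begin{proof}
Use uniformly random prompts. By distortion-freeness, a watermarked response agrees with its prompt except with negligible probability. Hence $\alpha\ge1-\negl(\lambda)$. Theorem~\ref{thm:main} with $\eps=1/10$ gives a detected text that agrees with $m^*$. Each of its windows contains at least $\lfloor\delta/2\rfloor$ bits of $m^*$, which are independent of the responses received. It shares a window with one of them with probability at most $Pn^22^{-\lfloor\delta/2\rfloor}+\negl(\lambda)$.
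\end{proof}

\subsection{A Matching Construction}

The upper bound combines known tools, and we include it to show tightness. Let $\nu=\lceil\log^2\lambda\rceil$ and $w=\lceil\log p\rceil+\nu$, and take $p$ to be a prime between $C'2^{2\lambda}$ and $2C'2^{2\lambda}$ for a large constant $C'$.

A BLS key is $(x,\xi_2(x))$, and the signature on $z$ is $\xi_1(xy_{1,z})$. It has $w=2\lambda+O(\log^2\lambda)$ bits. Its generic security is standard. Treat $x$, the $y_{i,z}$ and the exponents of any guessed encodings as formal variables. For an unsigned $z$, the monomial $xy_{1,z}$ is not in the span of the elements available in group 1. All polynomials have degree at most four, so a forger with $t$ queries succeeds with probability $O(t^2/p)$. This gives $\lambda$ bits of security.

\begin{proposition}\label{prop:upper}
Let $s=w+\nu=2\lambda+O(\log^2\lambda)$. Every LM with responses of bounded length has a stateless, distortion-free watermark with $\lambda$ bits of security that is detected in every watermarked response of empirical entropy at least $s$. Its detector uses the public key, the prompt and the model. For the fill-in model with $s$ blanks, the detector needs no prompt, and the watermark is $\delta$-sound for every $\delta\le n$.
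\end{proposition}

\begin{proof}
As in \citet{fairoze}, both keys contain a BLS key and a common random string $r\in\bits^\lambda$. On prompt $m$, draw a nonce $u\in\bits^\nu$, let $\sigma$ be the signature on $(m,u)$, and set
\[
c=u\,\|\,\bigl(\sigma\oplus\mathsf{Hash}(r,m,u)\bigr).
\]
Sample the response by arithmetic coding, as is done in steganography \citep{ziegler,meteor}. That is, split $[0,1)$ into consecutive half-open intervals of lengths $\mu_m(\boldsymbol t)$, in lexicographic order. Draw a real number whose first $s$ binary digits are $c$ and whose other digits are uniform. Output the response whose interval contains it.

A distinguisher without $\pk$ sees independent uniform strings $c$ unless a nonce repeats or it queries $\mathsf{Hash}$ with $r$. Both events are negligible for polynomially many queries, so the scheme is distortion-free.

An interval of length at most $2^{-s}$ is consistent with at most two strings $c$. The detector unmasks both and accepts if one contains a valid signature. It rejects responses whose interval is longer or empty. A detected response to a new prompt yields a BLS forgery.

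In the fill-in model, a text determines $m$ and $c$, and conversely. BLS signatures are unique, so any detected text that the provider did not output yields a BLS forgery.
\end{proof}

Replacing $\sigma$ by a keyed hash of $\lambda+O(1)$ bits gives a privately detectable watermark with $(1+o(1))\lambda$ bits of entropy. So in the generic model, making detection public costs at least a factor of $2-o(1)$ in entropy.

\section{Related Work}

\subsection{Watermarking Schemes}

\citet{cgz} introduced undetectable watermarks and measured their cost in empirical entropy. \citet{fairoze} added public detection and unforgeability. They also asked for the theoretical limits of such watermarks, which is the question we take up.

Later work has concentrated on robustness. \citet{cg} combine pseudorandom codes with signatures, and \citet{cggmw} tolerate edits by adversaries who know the detection key. \citet{lss} construct watermarks that are both robust and unforgeable. In each of these lines of work, public unforgeability comes from embedding a signature. \citet{fairoze2} discuss signature length for image watermarks and expect it not to fall much without a major advance. Corollary~\ref{cor:main} shows that generic use of pairings and hashing cannot supply one.

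\subsection{Short Signatures and Lower Bounds}

At $\lambda$ bits of security, the signatures of \citet{schnorr} have $3\lambda$ bits and those of \citet{bls} have $2\lambda$ bits. The construction of \citet{sw} relies on obfuscation and is outside our model.

The closest lower bound is that of \citet{dottling}. They rule out a class of algebraic signatures in pairing-free generic groups, where the scheme cannot hash group elements. \citet{agho} bound the number of group elements in structure-preserving signatures. \citet{bgz} bound the length of signatures obtained from identification protocols over generic group actions. With a random oracle and no group, \citet{bm} bound security in terms of the scheme's query complexity. We bound bit length and allow a pairing, a random oracle and access to encodings at once.

\subsection{Oracle Attacks}

Several steps of the attack have precedents. Learning the queries that are likely to be repeated goes back to \citet{ir}. Collecting linear relations until their span stabilizes appears in \citet{ps} and \citet{dottling}. Repeatedly querying a consistent certificate is the algorithm of \citet{bi}, and \citet{msw} use a similar argument against delay functions with perfectly unique outputs. $\Search$ is a weighted version of this idea that tolerates many solutions by using the existence of an efficient signer. To our knowledge, this version, the truncation at the first secret query, and the resulting square-root trade-off are new.

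\section{Conclusion}

We have shown that stateless signatures and publicly-detectable watermarks in generic bilinear groups need $(2-o(1))\lambda$ bits. The choice of BLS signatures by \citet{fairoze} is therefore asymptotically optimal in this model. Further savings within it must come from embedding the signature more efficiently.

\paragraph{Limitations and future work}
The polynomial in Theorem~\ref{thm:main} is large, so the theorem gives no useful attack at $\lambda=128$. The forger's computation between queries is unbounded, so it says nothing about schemes that use other sources of hardness. We assume stateless signers, deterministic verifiers, and the group size and sparse encodings of Assumption~\ref{asmp}. For general LMs, our matching watermark gives the prompt and the model to the detector. Two questions seem especially worth pursuing: whether the bound holds for stateful signers, and whether Schnorr's $3\lambda$ bits are optimal when there is no pairing.

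\end{document}
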